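\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Tmix}{T_{\mathrm{mix}}}
\newcommand{\TV}[2]{\mathrm{TV}[#1,#2]}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\spn}{sp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rt}{root}
\DeclareMathOperator{\kl}{kl}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{remark*}{Remark}

\title{The price of an unknown mixing time in apprenticeship learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to a constant factor, the number of expert queries needed for average-reward apprenticeship learning when the expert's mixing time $\Tmix$ is unknown. With $n$ states, $k$ features, accuracy $\epsilon$ and constant confidence, the algorithm of Zahavy, Cohen, Kaplan and Mansour uses $O(\Tmix\, n\,\epsilon^{-2}\log k)$ queries. We replace this product by the sum $O(\Tmix(n+\epsilon^{-2}\log k))$, find the sharp dependence on the confidence, and prove a matching lower bound. We also show that the product cannot be avoided if the estimate is an average of independent exact samples.
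\end{abstract}

\section{INTRODUCTION}

In Apprenticeship Learning (AL), an agent has to act well in a Markov Decision Process (MDP) whose reward is hidden, and it may consult an expert \citep{abbeel}. When the reward is a combination of $k$ known features, the agent only needs the expert's feature expectations \citep{syed}. Under the average-reward criterion, these are means with respect to the stationary distribution of the expert's Markov chain. If the mixing time $\Tmix$ of this chain is known, one trajectory of length $O(\Tmix\epsilon^{-2}\log(k/\delta))$ estimates them to accuracy $\epsilon$ with probability $1-\delta$. If it is not known, the learner must work out from the data when it is safe to stop.

\citet{zahavy} solved this problem by exact sampling. One can sample from the stationary distribution of an unknown chain approximately \citep{aldous} and even exactly \citep{lovasz,propp}, and on $n$ states an exact sample costs $O(n\Tmix)$ queries. Theorem 8 of \citet{zahavy} uses $O(\epsilon^{-2}\log(k/\delta))$ such samples, for a total of
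\begin{equation}\label{eq:old}
O\bigl(n\Tmix\,\epsilon^{-2}\log(k/\delta)\bigr)
\end{equation}
queries. In this bound, ignorance of the mixing time multiplies the cost by the number of states.

The same factor appears in later work on average-reward MDPs without prior knowledge \citep{tuynman,zurek25}. Applied to a single policy and a single feature, Theorem 2 of \citet{zurek25} gives a certified interval of width $\epsilon$ from $\widetilde O(nH/\epsilon^2)$ queries, where $H=O(\Tmix)$ is the span of the bias function. \citet{zurek26} reduce the logarithmic factors to $\log(n/\delta)$ when $H$ is known, or when it is replaced by the diameter. These methods are designed for control, and they sample every state to the full accuracy. Another possibility is to use exact samples as the starting points of long trajectories \citep{aldousb}. The resulting intervals are always valid, but width $\epsilon$ still calls for order $1/\epsilon$ exact samples.

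One could also try to learn the mixing time first. Estimators that use a single trajectory pay for the inverse of the smallest stationary probability \citep{hsu,wolfer}, which can be arbitrarily large. The mixing test of \citet{batu} compares $t$-step distributions from all starting states and takes $\widetilde O(n^{5/3}t)$ steps. The birthday method of \citet{benjamini} is much faster, but relies on the stationary distribution being uniform.

In this work we show that \textbf{the price of an unknown mixing time is additive}, and we determine it. The optimal expected number of expert queries is of order
\begin{equation}\label{eq:new}
\cN(\Tmix)=\Tmix\left(n+\frac{n\log(1/\delta)}{\log n}+\frac{\min\{\log k,\,n\}+\log(1/\delta)}{\epsilon^2}\right),
\end{equation}
with no hidden logarithmic factors. The last term is the complexity when $\Tmix$ is known. The first two do not depend on $\epsilon$ or $k$.

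Section~\ref{sec:cert} contains the main tool, which certifies a crude bound on the time the chain needs to forget its initial state. The bound may exceed $\Tmix$ by a factor of order $n^{9/20}$, but it costs only $O(n\Tmix)$ queries. Section~\ref{sec:AL} shows that so crude a bound is enough for AL, and gives the matching lower bound. It also shows that $m$ independent exact samples cost $\Omega(mn\Tmix)$ queries, so a better exact sampler could not have improved \eqref{eq:old}. Section~\ref{sec:PE} treats policy evaluation with unknown dynamics.

\subsection{PRELIMINARIES}

Let $P$ be an \textbf{ergodic} (irreducible and aperiodic) Markov chain on a set $S$ of $n\ge2$ states, with \textbf{stationary distribution} $\mu$. We do not assume reversibility. A \textbf{query} at a state $x$ returns a fresh sample from $P(x,\cdot)$, and queries may be chosen adaptively. We write $\mu f=\sum_x\mu(x)f(x)$ and $\spn(f)=\max f-\min f$. Logarithms are natural unless a base is shown, and asymptotic notation hides absolute constants only. Throughout, $0<\epsilon<1$ and $0<\delta\le1/4$.

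The \textbf{mixing time} $\Tmix$ is the least $t$ with $\max_x\TV{P^t(x,\cdot)}{\mu}\le1/8$. The function $d(t)=\max_{x,y}\TV{P^t(x,\cdot)}{P^t(y,\cdot)}$ is submultiplicative \citep[Chapter 4]{levin}, so
\begin{equation}\label{eq:d}
\TV{P^t(x,\cdot)}{\mu}\le d(t)\le4^{-\lfloor t/\Tmix\rfloor},
\qquad \sum_{t\ge0}d(t)\le\tfrac43\Tmix .
\end{equation}

The \textbf{bias} of $f:S\to\mathbb R$ is $h_f=\sum_{t\ge0}(P^tf-\mu f)$. It satisfies $h_f-Ph_f=f-\mu f$. The quantity that we will certify is the \textbf{worst-case bias span}
\[
\tau=\max\{\spn(h_f):\spn(f)\le1\},
\]
which is known in perturbation theory as a condition number of $\mu$ \citep{seneta}. Since $\spn(P^tf)\le d(t)\spn(f)$, we have $0<\tau\le\frac43\Tmix$.

\textbf{Wilson's algorithm} with killing probability $q\in(0,1)$ builds a rooted spanning forest of $S$. It goes through the states in a fixed order. From each state that is not yet in the forest, it runs the chain, killing it with probability $q$ before each step, until the walk is killed or hits the forest. It then erases the loops of the walk and adds the remaining path to the forest. If the walk was killed, its last state becomes a root. Let $\rt(x)$ be the root of the tree containing $x$. Let $V(x)$ be the number of steps taken from $x$, where a killing counts as a step.

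\begin{theorem}[\citealp{wilson,propp}]\label{thm:wilson}
The joint distribution of the forest and of $(V(x))_{x\in S}$ does not depend on the order of the states.
\end{theorem}

This is the cycle-popping theorem, applied to the chain with an added absorbing state. The popped cycles and the final tree do not depend on the order, and $V(x)-1$ is the number of popped cycles through $x$.

\subsection{EXAMPLE}\label{sec:example}

The following chain explains the shape of \eqref{eq:new}. At each state $x$ it jumps to a uniformly random state with probability $a_x$, and otherwise it stays put. Then $\mu(x)$ is proportional to $1/a_x$. When all $a_x$ equal $1/T$, the mixing time is of order $T$. This is the chain that \citet{zahavy} use to bound coalescence times from below.

A learner facing this chain has two kinds of alternatives to exclude. In the first, half of the states are slower by a factor $1+\Theta(\epsilon)$. The difference is small, but all of these states carry evidence about it, and about $T/\epsilon^2$ queries in total reveal it. In the second, a single state is slower by a factor $n$, and so holds half of the stationary mass. Any state could be this trap, but about $T$ queries suffice to clear each one. The two costs add up. For $\epsilon=n^{-1/2}$ their sum is of order $nT$, whereas \eqref{eq:old} is of order $n^2T$. Our upper bound says that no chain is essentially harder than this one.

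\section{CERTIFYING THAT AN UNKNOWN CHAIN FORGETS ITS START}\label{sec:cert}

We design a test that accepts a guess $t$ when $t\ge\Tmix$, and rejects it when $\tau$ is much larger than $t$. The evidence for acceptance is that walks from different states intersect. Collisions and intersections have been related to mixing before \citep{benjamini,batu,peres}. The difficulty here is that every starting state must be covered with only $O(t)$ queries per state, which is too few to see an intersection. We therefore shrink $S$, in two steps, to a small set of representatives, and test only those.

\subsection{A WITNESS, A FOREST, AND A BIRTHDAY BOUND}

We need three lemmas. The first says that a large $\tau$ is witnessed by one function and two states. The representatives will only have to preserve this witness.

\begin{lemma}\label{lem:witness}
There are $g:S\to[0,1]$ and states $x_0,x_1$ with $g(x_0)=0$ and $g(x_1)=1$ such that, for the chain started at any state $x$, any $m\ge0$ and any $\lambda>0$,
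\[
\E g(X_m)\le g(x)+\frac m\tau,\qquad
\Pr\Bigl[\max_{i\le m}g(X_i)\ge\lambda\Bigr]\le\frac{g(x)+m/\tau}{\lambda}.
\]
Both inequalities also hold with $1-g$ in place of $g$.
\end{lemma}

\begin{proof}
Let $f$ attain the maximum in the definition of $\tau$, and put $g=(h_f-\min h_f)/\tau$. Then $|Pg-g|=|f-\mu f|/\tau\le1/\tau$. Hence $\E g(X_\theta)\le g(x)+m/\tau$ for every stopping time $\theta\le m$. Taking $\theta=m$ gives the first inequality. For the second, stop when $g\ge\lambda$ or at time $m$, and use Markov's inequality. The argument for $1-g$ is the same.
\end{proof}

The first set of representatives consists of the roots of a Wilson forest. The use of these roots as a well-distributed subset of the states is due to \citet{avena}. The identities in the next lemma are standard, and we include their short derivation.

\begin{lemma}\label{lem:forest}
Run Wilson's algorithm with $q=1/\ell$, and let $W$ be the set of roots. The expected number of queries and $\ell\,\E|W|$ are both at most $\ell+\frac43n\Tmix$. For each $x$, the state $\rt(x)$ is distributed as the position of the chain started at $x$ after an independent number of steps with mean $\ell-1$.
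\end{lemma}

\begin{proof}
Let $G=\sum_{i\ge0}(1-q)^iP^i$ and fix $x$. By Theorem~\ref{thm:wilson} we may assume that $x$ comes first. Then $\rt(x)$ is the state at which the first walk is killed. This proves the last claim and shows that $\Pr[x\in W]=qG(x,x)$. No later walk takes a step from $x$, so $\E V(x)=G(x,x)$. Both quantities in the lemma are thus at most $\tr G$. By \eqref{eq:d}, $\tr P^i\le1+nd(i)$, and so $\tr G\le\ell+\frac43n\Tmix$.
\end{proof}

\begin{lemma}\label{lem:birthday}
Two independent samples, each of $N$ independent draws from $\mu$, have no state in common with probability at most $4\exp\bigl(-\min\{N^2/(16n),\,N/8\}\bigr)$.
\end{lemma}

\begin{proof}
Give the samples independent Poisson sizes of mean $N/2$ instead. Both sizes are at most $N$ with probability at least $1/4$, and smaller samples are more likely to be disjoint. So the probability in question is at most four times its Poisson counterpart. With $z_x=N\mu(x)/2$, that counterpart equals
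\[
\prod_x\bigl(1-(1-e^{-z_x})^2\bigr)=\exp\Bigl(-\sum_x\chi(z_x)\Bigr),
\qquad \chi(z)=z-\log(2-e^{-z}).
\]
The function $\chi$ is convex and $\chi(0)=0$. For $z\le1$ we have $\chi(z)\ge(1-e^{-z})^2\ge z^2/4$. For $z\ge1$, convexity gives $\chi(z)\ge z\chi(1)\ge z/4$. Finally, $\sum_x\chi(z_x)\ge n\chi(N/(2n))$ by Jensen's inequality.
\end{proof}

\subsection{TESTING A GUESS}

For an integer guess $t\ge1$, set
\[
j=\lceil64n^{2/5}\rceil,\qquad s=2\lceil2n^{1/4}\rceil,\qquad
p=t\lceil\log_4(200nsj)\rceil,\qquad \ell=jp,\qquad Q=P^p .
\]
A step of $Q$ costs $p$ queries. Note that $s\ge6$ and $\ell=O(tn^{2/5}\log n)$. For $N=sj/2$ we have $N/8\ge4sn^{2/5}$ and $N^2/(16n)\ge256sn^{1/20}$. Both are at least $4s\log n$, because $\log n\le n^a/(ea)$ for all $a>0$. Lemma~\ref{lem:birthday} therefore gives
\begin{equation}\label{eq:birthday}
\Pr[\text{two independent samples of size $sj/2$ from $\mu$ are disjoint}]\le4n^{-4s}.
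\end{equation}
The test is Algorithm~\ref{alg:test}. The absolute constant $C_0$ is fixed in the proof of Lemma~\ref{lem:complete}.

\begin{algorithm}[h]
\caption{$\textsc{Test}(t)$. Halt and reject rather than exceed $C_0nt$ queries.}
\label{alg:test}
\begin{algorithmic}[1]
\STATE \textbf{Forest.} Run Wilson's algorithm on $P$ with $q=1/\ell$. Let $W$ be the set of roots.
\STATE \textbf{Thinning.} Let $F:S\to S$ have independent values $F(x)\sim Q(x,\cdot)$, each drawn when it is first needed. Start with $U=\emptyset$ and go through $W$. If none of $x,F(x),\dots,F^{2j}(x)$ is in $U$, \emph{select} $x$ and add $F^j(x)$ to $U$.
\STATE \textbf{Matching.} From each $u\in U$, run $s$ fresh independent $Q$-walks of $j$ steps. For each pair $u\ne u'$ in $U$, find a maximal matching between the walks from $u$ and the walks from $u'$, where two walks may be matched if they have a state in common.
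\STATE Accept if each of these matchings has at least $s/2$ pairs. Otherwise reject.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:complete}
If $t\ge\Tmix$, then $\textsc{Test}(t)$ accepts with probability at least $0.97$.
\end{lemma}

\begin{proof}
Consider an \emph{ideal run}, which has no query limit, and in which every step of $Q$ is replaced by a fresh draw from $\mu$ and is still charged $p$ queries. A run takes at most $n+nsj\le2nsj$ steps of $Q$. By \eqref{eq:d}, each row of $Q$ is within $1/(200nsj)$ of $\mu$ in total variation. So the ideal run can be coupled with the real run without the limit so that they coincide with probability at least $0.99$. From here on we study the ideal run.

We first bound $|U|$. Call $x,F(x),\dots,F^j(x)$ the orbit of $x$. The orbits of the selected states are pairwise disjoint. Indeed, suppose that $x$ is selected before $x'$ and that $F^a(x')=F^b(x)$ with $0\le a,b\le j$. Then $F^{a+j-b}(x')=F^j(x)$ was already in $U$ when $x'$ was examined, and $a+j-b\le2j$. So $x'$ could not have been selected.

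An orbit with a repeated state contains a cycle of $F$ of length at most $j$. The expected number of such cycles is at most
\[
\sum_{i=1}^j\frac1i\sum_{y_1,\dots,y_i}\mu(y_1)\cdots\mu(y_i)\le1+\log j .
\]
Now fix $s$ starting states. The probability that their orbits are disjoint and have no repetitions is a sum of products $\mu(y_1)\cdots\mu(y_{sj})$ over tuples of distinct states. It is thus at most the probability that $sj$ independent draws from $\mu$ are distinct, which is at most $4n^{-4s}$ by \eqref{eq:birthday}. There are at most $n^s$ choices of starting states, so
\[
\E|U|\le(1+\log j)+s+n\cdot4n^{-3s}\le s+2+\log j .
\]

Thinning costs at most $2\ell|W|$ queries, and matching costs $s\ell|U|$. By Lemma~\ref{lem:forest}, the expected total is at most
\[
3\ell+4nt+s\ell(s+2+\log j)=4nt+O(tn^{9/10}\log n)\le C_1nt
\]
for an absolute constant $C_1$. We set $C_0=100C_1$, so that the limit is exceeded with probability at most $0.01$.

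Finally, suppose that a maximal matching has fewer than $s/2$ pairs. Then some $s/2$ walks from $u$ have no state in common with some $s/2$ walks from $u'$. Given $U$, the steps of these walks are independent draws from $\mu$. By \eqref{eq:birthday}, this happens for some pair $u,u'$ with probability at most $n^2\cdot4^s\cdot4n^{-4s}\le4n^{2-2s}<0.01$. The three failure probabilities add up to at most $0.03$.
\end{proof}

\begin{lemma}\label{lem:sound}
For every $t$, $\textsc{Test}(t)$ accepts with probability at most $22\sqrt{\ell/\tau}$.
\end{lemma}

\begin{proof}
The idea is that $U$ keeps a state near each extreme of the witness $g$, and that walks from these two states rarely meet. Let $\lambda=\sqrt{\ell/\tau}$. We may assume that $\lambda<1/22$. We may also remove the query limit, since this can only increase the probability of acceptance.

Take $g,x_0,x_1$ from Lemma~\ref{lem:witness} and let $y=\rt(x_0)$. By Lemmas~\ref{lem:witness} and~\ref{lem:forest}, $\E g(y)\le\ell/\tau=\lambda^2$. The map $F$ is independent of $y$. The sequence $y,F(y),\dots,F^{2j}(y)$ is a $Q$-walk until its first repetition, and it visits no new states afterwards. It can therefore be coupled with a $P$-walk of $2\ell$ steps from $y$ that visits all of its states. By Lemma~\ref{lem:witness}, it contains a state with $g\ge\lambda$ with probability at most $(\lambda^2+2\lambda^2)/\lambda=3\lambda$. Since $y\in W$, the sequence meets $U$ by the end of the thinning step.

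The same argument applies to $x_1$ and $1-g$. Hence, with probability at least $1-6\lambda$, there are $u,u'\in U$ with $g(u)<\lambda$ and $1-g(u')<\lambda$. These states are distinct. Condition on such an outcome of the first two steps, and fix $u$ and $u'$.

Call a walk from $u$ \emph{bad} if it visits $\{g\ge1/2\}$, and a walk from $u'$ \emph{bad} if it visits $\{g\le1/2\}$. By Lemma~\ref{lem:witness}, each of the $2s$ walks is bad with probability at most $2(\lambda+\lambda^2)\le4\lambda$. Every matched pair has a common state, so it contains a bad walk. Acceptance thus requires at least $s/2$ bad walks. By Markov's inequality this has probability at most $16\lambda$. The total is $6\lambda+16\lambda$.
\end{proof}

\subsection{FROM THE TEST TO A CERTIFICATE}

Doubling the guess now gives the main result of this section.

\begin{theorem}\label{thm:cert}
There is an algorithm that, given only $S$, $\delta$ and query access to an ergodic chain, returns an integer $L\ge1$ with
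\[
\Pr[L<\tau]\le\delta\qquad\text{and}\qquad\E L=O\bigl(n^{9/20}\Tmix\bigr).
\]
Its expected number of queries is $O\bigl(n\Tmix(1+\log(1/\delta)/\log n)\bigr)$.
\end{theorem}

\begin{proof}
Let $r=100\lceil\log(2/\delta)/\log n\rceil$. For $t=1,2,4,\dots$, run $r$ independent copies of $\textsc{Test}(t)$. Stop as soon as at least $r/2$ of them accept, and return $L_t=\lceil88^2n^{1/25}\rceil\,\ell$. The ratio $L_t/t$ does not depend on $t$, and it is $O(n^{11/25}\log n)=O(n^{9/20})$.

Suppose that $L_t<\tau$. By Lemma~\ref{lem:sound}, the probability of stopping at $t$ is at most
\[
2^r\bigl(22\sqrt{\ell/\tau}\bigr)^{r/2}
=\bigl(88\sqrt{\ell/\tau}\bigr)^{r/2}
\le n^{-r/100}(L_t/\tau)^{r/4}
\le\frac\delta2\cdot\frac{L_t}\tau .
\]
The values $L_t$ below $\tau$ add up to less than $2\tau$, so $\Pr[L<\tau]\le\delta$.

Let $t_0<2\Tmix$ be the first guess that is at least $\Tmix$. From $t_0$ on, each round fails to stop with probability at most $0.06$, by Lemma~\ref{lem:complete} and Markov's inequality. The last guess $\hat t$ therefore satisfies $\E\hat t\le t_0\sum_{i\ge0}(0.12)^i\le3\Tmix$. This bounds $\E L$. It also bounds the expected number of queries, since at most $2rC_0n\hat t$ are made.
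\end{proof}

\section{APPRENTICESHIP LEARNING}\label{sec:AL}

\subsection{BACKGROUND}

We use the model of \citet{zahavy}. The learner knows the dynamics of a finite MDP in which every stationary policy induces an ergodic chain. It also knows $k\ge2$ features $\phi=(\phi_1,\dots,\phi_k):S\to[0,1]^k$. The reward is $w\cdot\phi$ for an unknown $w$ in the probability simplex $\Delta_k$. Let $\Phi(\pi)$ be the mean of $\phi$ under the stationary distribution of the policy $\pi$, so that its average reward is $w\cdot\Phi(\pi)$. A \emph{mixed policy} $\psi$ is a distribution over deterministic policies, and $\Phi$ extends to it linearly.

The expert follows an unknown stationary policy $\pi^E$, which may be stochastic. An \emph{expert query} at $x$ returns an action drawn from $\pi^E(x)$. As the dynamics are known, it simulates one query to the expert's chain. In this section $\mu$, $\tau$ and $\Tmix$ refer to that chain. Following \citet{syed}, let
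\[
v^\star=\max_\psi\min_{w\in\Delta_k}w\cdot\bigl(\Phi(\psi)-\Phi(\pi^E)\bigr).
\]
Each $w$ has a deterministic optimal policy, so $v^\star\ge0$ by the minimax theorem. We call a learner \textbf{$(\epsilon,\delta)$-correct} if, for every expert, it halts almost surely and with probability at least $1-\delta$ returns a mixed policy $\bar\psi$ such that
\begin{equation}\label{eq:goal}
w\cdot\Phi(\bar\psi)-w\cdot\Phi(\pi^E)\ge v^\star-\epsilon\qquad\text{for all }w\in\Delta_k .
\end{equation}
This is the guarantee of Theorem 8 of \citet{zahavy}.

\subsection{FEATURE EXPECTATIONS FROM A CRUDE CERTIFICATE}

Treating the certificate $L$ as if it were the mixing time would cost $L/\epsilon^2$ queries, which is too many. Algorithm~\ref{alg:est} instead proposes a candidate $c$ and checks it on fresh trajectories. We say that a trajectory $X_0,\dots,X_b$ \emph{agrees with $c$ on feature $i$ within $\omega$} if
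\[
\Bigl|\sum_{t<m}\bigl(\phi_i(X_t)-c_i\bigr)\Bigr|\le\omega\qquad\text{for all }m\le b .
\]
Let $H$ be the smallest positive integer that is at least $\max_i\spn(h_{\phi_i})$. Then $H\le2\Tmix$. The algorithm does not know $H$.

\begin{algorithm}[h]
\caption{$\textsc{Estimate}(L,\epsilon,\delta)$. All trajectories are independent and start at one fixed state.}
\label{alg:est}
\begin{algorithmic}[1]
\STATE Let $K=400$, $r=2\lceil\log_2(1/\delta)\rceil$ and $b_0=\lceil KL/\epsilon\rceil$.
\FOR{$b=b_0,2b_0,4b_0,\dots$}
\STATE Let $c$ be the average of $\phi$ over the first $rb$ states of a trajectory.
\STATE Run $r$ more trajectories of $b$ steps each, and let $\omega=\epsilon b/K$.
\STATE If, for every $i$, at least $r/2$ of them agree with $c$ on feature $i$ within $\omega$, return $c$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:est}
For every $L\ge1$, the expected number of queries of Algorithm~\ref{alg:est} is
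\[
O\bigl(L\epsilon^{-1}\log(1/\delta)+H\epsilon^{-2}\log(k/\delta)\bigr).
\]
If $L\ge\tau$, its output satisfies $\|c-\mu\phi\|_\infty\le\epsilon$ with probability at least $1-\delta$.
\end{theorem}

The proof, in Appendix~\ref{app:est}, works for any ergodic chain and any $k\ge1$. That a loose bound need only enter the $1/\epsilon$ term was shown by \citet{cousins}, for one function and a given bound on the relaxation time. We need two further properties, which the agreement test provides: $L$ is not multiplied by $\log k$, and the doubling loses no iterated logarithm.

Our learner computes $L$ by Theorem~\ref{thm:cert} with confidence parameter $\delta/2$, and sets $c=\textsc{Estimate}(L,\epsilon/3,\delta/2)$. It then runs the multiplicative-weights algorithm of \citet{syed}, in the average-reward form of \citet{zahavy}, with $c$ in place of $\Phi(\pi^E)$. This last step makes no queries.

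\begin{theorem}\label{thm:main}
This learner is $(\epsilon,\delta)$-correct and needs no bound on the mixing time. Its expected number of expert queries is
\begin{equation}\label{eq:fine}
O\left(n\Tmix\Bigl(1+\frac{\log(1/\delta)}{\log n}\Bigr)
+\frac{n^{9/20}\Tmix\log(1/\delta)}{\epsilon}
+\frac{H\log(k/\delta)}{\epsilon^2}\right).
\end{equation}
For $k\le2^n$ this is $O(\cN(\Tmix))$. For $k>2^n$, the bound $O(\cN(\Tmix))$ is attained by estimating the indicators of all subsets of $S$ in place of the features.
\end{theorem}

The proof is in Appendix~\ref{app:main}. The bound $\cN(\Tmix)$ is never of larger order than \eqref{eq:old}. For constant $\delta$ and $k\le2^n$ it is smaller by a factor of order $\min\{n,\epsilon^{-2}\log k\}$. The finer bound \eqref{eq:fine} can also be compared with the span-based bounds of \citet{zurek25,zurek26}. On every ergodic chain, the coefficient of $1/\epsilon^2$ drops from $nH$ to $H$.

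\subsection{LOWER BOUNDS}

We now show that every term of \eqref{eq:new} is necessary.

\begin{theorem}\label{thm:lower}
Let $n\ge2$, $k\ge2$ and $T\ge1$ be integers, and let $\epsilon\le1/600$. There is an ergodic MDP with $n$ states, two actions and $k$ features on which every $(\epsilon,\delta)$-correct learner makes $\Omega(\cN(T))$ queries in expectation for some expert with $\Tmix\le T$. The last term of $\cN(T)$ is necessary even if the learner only has to be correct for experts with $\Tmix\le T$.
\end{theorem}

The next theorem explains why we had to give up exact sampling: its cost cannot be amortized over many samples.

\begin{theorem}\label{thm:exact}
For all integers $n\ge2$ and $T\ge1$, there is an ergodic MDP with $n$ states and two actions with the following property. Suppose that an algorithm returns, for every expert, $m$ independent samples from exactly the expert's stationary distribution. Then it makes at least $mnT/64$ queries in expectation for some expert with $\Tmix\le T$.
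\end{theorem}

Both proofs use the chains of Section~\ref{sec:example} and appear in Appendix~\ref{app:lower}. Arguments based on a hidden trap go back at least to \citet{aldous}. Here we count how many escapes from each state the learner must see.

\begin{remark*}
The exponent $9/20$ in Theorem~\ref{thm:cert} matters only because it is below $1/2$. This is what lets the middle term of \eqref{eq:fine} be absorbed into $\cN(\Tmix)$ for all $\epsilon$ and $\delta$.
\end{remark*}

\section{POLICY EVALUATION}\label{sec:PE}

The same bounds hold for evaluating a given policy when the dynamics are unknown. Here a generative model returns a next state and a random reward $R\in[0,1]$ for any state-action pair.

\begin{corollary}
Let a given policy induce an ergodic chain with unknown mixing time $\Tmix$. Its average reward $\rho$ can be estimated within $\epsilon$, with probability at least $1-\delta$, from
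\[
O\left(\Tmix\Bigl(n+\frac{n\log(1/\delta)}{\log n}+\frac{\log(1/\delta)}{\epsilon^2}\Bigr)\right)
\]
calls in expectation. For $\epsilon\le1/600$ this is optimal in the sense of Theorem~\ref{thm:lower}.
\end{corollary}

\begin{proof}
After each transition, attach to the new state a bit that equals $1$ with probability $(1+2R)/4$. This defines a chain on $S\times\{0,1\}$, which is ergodic because both bits always have positive probability. Its law at time $t+1$ is obtained by applying a fixed kernel to the law of the original chain at time $t$, so its mixing time is at most $\Tmix+1$. The stationary mean of the bit is $(1+2\rho)/4$. We estimate it within $\epsilon/2$ by Theorems~\ref{thm:cert} and~\ref{thm:est}, and simplify the cost as in Appendix~\ref{app:main}.

For $k=2$, the proof of Theorem~\ref{thm:lower} uses only that the learner yields an $\epsilon$-accurate estimate of $\mu(A_1)$, for a fixed set $A_1$. View the expert's chain as a one-action MDP whose reward is the indicator of $A_1$. One expert query simulates one call to its generative model, so the lower bound carries over.
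\end{proof}

\section{DISCUSSION}

We have shown that average-reward apprenticeship learning with an unknown mixing time takes $\Theta(\cN(\Tmix))$ expert queries. Compared with a learner who knows $\Tmix$, the extra cost is a \textbf{one-time charge that does not depend on the accuracy or on the features}. Our constants are large, and we have not tried to optimize them. The optimality is in the worst case for a given mixing time. When $H$ is far smaller than $\Tmix$ and $\epsilon$ is moderate, the bound $\widetilde O(nH/\epsilon^2)$ can be smaller than \eqref{eq:fine}, and the best joint dependence on $H$ and $\Tmix$ remains to be found.

\appendix

\section{ESTIMATION FROM A CRUDE CERTIFICATE}\label{app:est}

We prove two lemmas about a single function $f:S\to[0,1]$, and then Theorem~\ref{thm:est}. The chain starts at an arbitrary fixed state. Let $h=h_f-\min h_f$, so that $0\le h\le\tau$. We use the standard martingale decomposition
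\begin{equation}\label{eq:mart}
\sum_{t<m}\bigl(f(X_t)-\mu f\bigr)=M_m+h(X_0)-h(X_m),
\qquad M_m=\sum_{t<m}\bigl(h(X_{t+1})-Ph(X_t)\bigr).
\end{equation}
The conditional variance of an increment of $M$ is $v(X_t)$, where $v=P(h^2)-(Ph)^2$. Put $\sigma_f^2=\mu v$.

\begin{lemma}\label{lem:conc}
Let $H\ge\spn(h)$ be a positive integer and let $\xi\ge4H$. Then
\[
\Pr\Bigl[\max_{m\le b}\Bigl|\sum_{t<m}(f(X_t)-\mu f)\Bigr|>\xi\Bigr]\le2\exp\Bigl(-\frac{\xi^2}{32Hb}\Bigr).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:mart}, the martingale $(M_{iH})_{i\le b/H}$ has increments of absolute value at most $2H$. The sum up to time $m$ differs from $M_{H\lfloor m/H\rfloor}$ by at most $2H\le\xi/2$. The event thus implies that $\max_i|M_{iH}|>\xi/2$. By the maximal form of Azuma's inequality, this has probability at most $2\exp\bigl(-(\xi/2)^2/(2\cdot(b/H)\cdot4H^2)\bigr)$.
\end{proof}

The next lemma gives two separate reasons for a trajectory to disagree with a candidate. A short trajectory fluctuates too much, whatever the candidate is. A long trajectory detects the drift of a wrong candidate.

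\begin{lemma}\label{lem:tube}
Let $c\in[0,1]$ and $\omega\ge\max\{1,\tau\}$. Let $\alpha$ be the probability that $|\sum_{t<m}(f(X_t)-c)|\le\omega$ for all $m\le b$. Then:
\begin{enumerate}
\item[(i)] $\alpha\,\sigma_f^2\,b\le24\omega^2$.
\item[(ii)] If $|\mu f-c|>\epsilon$ and $\omega\le\epsilon b/4$, then $\alpha\le(4\sigma_f^2b+12\tau^2)/(\epsilon b)^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that, for every bounded stopping time $\theta$,
\begin{equation}\label{eq:qv}
\Bigl|\E\sum_{t<\theta}v(X_t)-\sigma_f^2\,\E\theta\Bigr|\le3\tau^2 .
\end{equation}
Write $v=(P(h^2)-h^2)+u$, where $u=h^2-(Ph)^2=(f-\mu f)(h+Ph)$. Then $\mu u=\sigma_f^2$. The values of $u$ lie in $[-2\tau\mu f,\,2\tau(1-\mu f)]$, so $\spn(h_u)\le2\tau^2$. Moreover, $v-\sigma_f^2=(P-I)(h^2-h_u)$. By optional stopping, the left side of \eqref{eq:qv} is at most $\spn(h^2-h_u)\le3\tau^2$.

Let $\beta=\mu f-c$, $Z_m=\sum_{t<m}(f(X_t)-c)$ and $Y_m=m\beta+M_m$. By \eqref{eq:mart}, $|Y_m-Z_m|\le\tau\le\omega$.

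(i) Let $\theta$ be the first $m\le b$ with $|Z_m|>\omega$, and let $\theta=b$ if there is none. Then $|Y_m|\le2\omega$ for $m<\theta$. The increments of $Z$ are at most $1$ in absolute value, so $|Y_\theta|\le3\omega$. Optional stopping gives $|\beta|\,\E\theta=|\E Y_\theta|\le3\omega$. Therefore, by \eqref{eq:qv},
\[
9\omega^2\ge\E Y_\theta^2
=\E\sum_{m<\theta}\bigl(2\beta Y_m+\beta^2+v(X_m)\bigr)
\ge-12\omega^2+\sigma_f^2\,\E\theta-3\tau^2 .
\]
The claim follows because $\E\theta\ge\alpha b$.

(ii) If $|Z_b|\le\omega$, then $|M_b|\ge\epsilon b-2\omega\ge\epsilon b/2$. By \eqref{eq:qv}, $\E M_b^2\le\sigma_f^2b+3\tau^2$. Now apply Chebyshev's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:est}]
\emph{Accuracy.} Assume that $L\ge\tau$. Then $\omega\ge L\ge\max\{1,\tau\}$ in every round. Let $\sigma^2=\max_i\sigma_{\phi_i}^2$ and $z_b=\sigma^2/(\epsilon^2b)$, and define
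\[
\alpha_b=\min\Bigl\{\frac{24}{K^2z_b},\,4z_b\Bigr\}+\frac{12\tau^2}{(\epsilon b)^2},
\]
where the minimum is $0$ if $\sigma=0$. Condition on a candidate $c$ in round $b$ with $\|c-\mu\phi\|_\infty>\epsilon$. Apply Lemma~\ref{lem:tube}(i) to a feature that attains $\sigma^2$, and Lemma~\ref{lem:tube}(ii) to a feature on which $c$ errs by more than $\epsilon$. On one of these two features, each of the $r$ trajectories agrees with $c$ with probability at most $\alpha_b$. So $c$ is returned with probability at most $2^r\alpha_b^{r/2}=(4\alpha_b)^{r/2}$.

We now sum over the rounds. If $\sigma>0$, the two terms in the minimum have product $96/K^2$, and from one round to the next one of them doubles while the other halves. The minima therefore add up to at most $4\sqrt{96}/K\le1/10$. Since $\epsilon b_0\ge K\tau$, the remaining terms add up to at most $16/K^2$. Hence $\sum_b\alpha_b\le1/8$, and the probability of returning an inaccurate candidate is at most
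\[
\sum_b(4\alpha_b)^{r/2}\le\Bigl(\sum_b4\alpha_b\Bigr)^{r/2}\le2^{-r/2}\le\delta .
\]

\emph{Number of queries.} Here $L\ge1$ is arbitrary. Let $y=\epsilon^2b/(128K^2H)$, and consider a round in which
\begin{equation}\label{eq:y}
y\ge\log8+(2/r)\log(8k).
\end{equation}
Then $y\ge1$, so $\omega/2\ge4H$. Fix a feature $i$. Lemma~\ref{lem:conc}, with length $rb$ and $\xi=r\omega/2$, shows that $|c_i-\mu\phi_i|\le\omega/(2b)$ except with probability $2e^{-ry}$. Given this, the same lemma with length $b$ and $\xi=\omega/2$ shows that each of the $r$ trajectories agrees with $c$ on feature $i$, except with probability $2e^{-y}$. The round thus fails to return with probability at most
\[
k\bigl(2e^{-ry}+2^r(2e^{-y})^{r/2}\bigr)\le2k(8e^{-y})^{r/2}\le1/4 .
\]
Condition \eqref{eq:y} holds for all $b\ge b_1$, where $b_1=O\bigl(H\epsilon^{-2}(1+r^{-1}\log k)\bigr)$. A round costs at most $2rb$ queries. As $\sum_i2^i4^{-i}$ converges, the expected total is $O(r(b_0+b_1))$, which is the stated bound.
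\end{proof}

\section{PROOF OF THEOREM~\ref{thm:main}}\label{app:main}

By Theorems~\ref{thm:cert} and~\ref{thm:est}, $\|c-\Phi(\pi^E)\|_\infty\le\epsilon/3$ with probability at least $1-\delta$. The passage from this estimate to \eqref{eq:goal} is the argument of \citet{syed} and \citet{zahavy}, which we recall for completeness.

Run Hedge \citep{freund} over the $k$ features for $I=\lceil144\epsilon^{-2}\log k\rceil$ rounds, with learning rate $\sqrt{(\log k)/I}$. For losses in $[0,1]$, its regret is at most $2\sqrt{I\log k}$. In round $i$ it proposes $w_i\in\Delta_k$. We compute a deterministic optimal policy $\pi_i$ for the reward $w_i\cdot\phi$, and report the loss vector $(\Phi(\pi_i)-c+\mathbf1)/2$. Let $\bar\psi$ be uniform on $\pi_1,\dots,\pi_I$, and let $\psi^\star$ attain $v^\star$. For every $w\in\Delta_k$,
\begin{align*}
w\cdot(\Phi(\bar\psi)-c)
&\ge\frac1I\sum_iw_i\cdot(\Phi(\pi_i)-c)-\frac\epsilon3 &&\text{(regret bound)}\\
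&\ge\frac1I\sum_iw_i\cdot(\Phi(\psi^\star)-c)-\frac\epsilon3 &&\text{(optimality of $\pi_i$)}\\
&\ge v^\star-\frac{2\epsilon}3 &&\text{(accuracy of $c$).}
\end{align*}
Replacing $c$ by $\Phi(\pi^E)$ on the left loses at most another $\epsilon/3$, which proves \eqref{eq:goal}.

The cost in Theorem~\ref{thm:est} is affine in $L$. Averaging it over $L$ and adding the cost of Theorem~\ref{thm:cert} gives \eqref{eq:fine}. For $k\le2^n$ this is $O(\cN(\Tmix))$, because $H\le2\Tmix$ and
\[
2n^{9/20}/\epsilon\le n^{9/10}+\epsilon^{-2}=O\bigl(n/\log n+\epsilon^{-2}\bigr).
\]
For $k>2^n$, apply Algorithm~\ref{alg:est} to the $2^n$ indicator functions. Each $\phi_i\in[0,1]^S$ is a convex combination of them, and the same combination of their estimates has error at most $\epsilon/3$. \qed

\section{PROOFS OF THE LOWER BOUNDS}\label{app:lower}

\subsection{The MDP}

Let $a=\min\{15/16,\,4/T\}$. Let $D\ge2$ be a parameter and let $\eta=a/(2D)$. The action \textsf{jump} moves to a uniformly random state. The action \textsf{wait} does the same with probability $\eta$, and otherwise stays put. All transition probabilities are positive, so the MDP is ergodic.

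We describe an expert by rates $a_x\in(\eta,1)$. At $x$ it plays \textsf{jump} with probability $(a_x-\eta)/(1-\eta)$. Its chain is then the one in Section~\ref{sec:example}, and $\mu(x)$ is proportional to $1/a_x$. Each row of its transition matrix dominates $\min_xa_x$ times the uniform distribution, so $d(t)\le(1-\min_xa_x)^t$. In particular,
\begin{equation}\label{eq:rates}
\min_xa_x\ge\tfrac{15}{16}a\quad\Longrightarrow\quad\min_xa_x\ge\min\{7/8,\,3/T\}\quad\Longrightarrow\quad\Tmix\le T .
\end{equation}

The \emph{base expert} has all rates equal to $a$, and we write $\Pr_0$ and $\E_0$ for runs against it. The expert with a \emph{trap at $x$} differs from it only in that $a_x=a/D$, and we write $\Pr^x$ for runs against this expert. Let $N_x$ be the number of queries at $x$, and let $J_x$ be the number of those that are answered by \textsf{jump}.

\begin{lemma}\label{lem:trap}
Consider an algorithm that halts almost surely, an event $\mathcal E$ determined by its output, and a number $z\ge0$. Then
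\[
\Pr\nolimits_0[\mathcal E,\ J_x\le z]\le(2D)^z\Pr\nolimits^x[\mathcal E]
\qquad\text{and}\qquad
\E_0N_x\ge\tfrac T4\,\E_0J_x .
\]
\end{lemma}

\begin{proof}
Consider the likelihood ratio of a finite transcript under $\Pr_0$ and $\Pr^x$. Each \textsf{jump} at $x$ contributes the factor $(a-\eta)/(a/D-\eta)=2D-1$. Every other answer contributes a factor of at most $1$. Summing over the transcripts in $\{\mathcal E,\,J_x\le z\}$ proves the first claim. The base expert answers each query by \textsf{jump} with probability at most $a\le4/T$, independently of the past. This proves the second.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Take $D=n$ and $\nu=\lfloor n/2\rfloor$, so that $2\nu\le n\le3\nu$. By Hoeffding's inequality, a Hamming ball of radius $\nu/4$ covers at most a fraction $e^{-\nu/8}$ of $\{0,1\}^\nu$. We can therefore greedily choose
\[
m=\min\{\lfloor k/2\rfloor,\ \lceil e^{\nu/8}\rceil\}
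\]
words at pairwise distance at least $\nu/4$. Fix $\nu$ disjoint pairs of states, and let each word pick one state from each pair. This gives sets $A_1,\dots,A_m$ of size $\nu$ with $|A_i\setminus A_{i'}|\ge\nu/4$ for $i\ne i'$. The features are the indicators of these sets and of their complements, repeated as needed to make $k$ features.

The features come in complementary pairs and $v^\star\ge0$. Hence \eqref{eq:goal} implies that $\|\Phi(\bar\psi)-\Phi(\pi^E)\|_\infty\le\epsilon$. Let $\mathcal E_0$ be the event that $\Phi(\bar\psi)$ is within $\epsilon$ of the feature expectations of the base expert. Then $\Pr_0[\mathcal E_0]\ge1-\delta$.

\emph{The first two terms.} With a trap at $x$, the stationary distribution is a mixture of the uniform distribution and the point mass at $x$, and the latter has weight $(n-1)/(2n-1)\ge1/3$. Since $\nu/n\in[1/3,1/2]$, the mass of $A_1$ differs from $\nu/n$ by at least $1/9>2\epsilon$. So $\Pr^x[\mathcal E_0]\le\delta$. Let $z=\lfloor\log(1/(4\delta))/\log(2n)\rfloor$. Lemma~\ref{lem:trap} gives $\Pr_0[\mathcal E_0,\,J_x\le z]\le1/4$, and therefore $\Pr_0[J_x\ge z+1]\ge1/2$. Summing over $x$,
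\[
\E_0\sum_xN_x\ge\frac{nT(z+1)}8=\Omega\Bigl(nT\Bigl(1+\frac{\log(1/\delta)}{\log n}\Bigr)\Bigr).
\]
The base expert has $\Tmix\le T$ by \eqref{eq:rates}.

\emph{The last term.} Let $\gamma=40\epsilon\le1/15$. For $1\le i\le m$, expert $i$ has rate $a'=a/(1+\gamma)$ on $A_i$ and rate $a$ elsewhere. By \eqref{eq:rates} it has $\Tmix\le T$. Its stationary distribution is $\mu_i(x)=(1+\gamma\mathbf1_{A_i}(x))/(n+\gamma\nu)$. Since $n+\gamma\nu\le4\nu$, for $i'\ne i$ we have
\[
\mu_i(A_i)-\mu_{i'}(A_i)=\frac{\gamma|A_i\setminus A_{i'}|}{n+\gamma\nu}\ge\frac\gamma{16}>2\epsilon,
\qquad
\mu_i(A_i)-\frac\nu n=\frac{\gamma\nu(n-\nu)}{n(n+\gamma\nu)}\ge\frac\gamma8>2\epsilon .
\]
Let $\mathcal E_i$ be the event that $\Phi(\bar\psi)$ is within $\epsilon$ of the feature expectations of expert $i$. The events $\mathcal E_0,\dots,\mathcal E_m$ are disjoint. So some $i\ge1$ has $\Pr_0[\mathcal E_i]\le\delta/m$, while $\Pr_i[\mathcal E_i]\ge3/4$.

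Let $\kl$ denote the relative entropy of Bernoulli distributions. Using $\kl(u',u)\le(u-u')^2/(u(1-u))$, the relative entropy of an answer of expert $i$ with respect to an answer of the base expert is at most
\[
\frac{(a-a')^2}{(a-\eta)(1-a)}\le32a\gamma^2\le\frac{128\gamma^2}T .
\]
We now use the change-of-measure inequality \citep[Lemma 1]{kaufmann}. It states that $\kl(\Pr_i[\mathcal E],\Pr_0[\mathcal E])$, for any event $\mathcal E$ determined by the run, is at most the sum over $x$ of $\E_iN_x$ times the relative entropy of an answer at $x$. Therefore,
\[
\frac{128\gamma^2}T\;\E_i\sum_xN_x\ \ge\ \tfrac34\log(m/\delta)-\log2\ \ge\ \tfrac14\log(m/\delta).
\]
Since $\delta\le1/4$, we have $\log(m/\delta)=\Omega(\min\{\log k,n\}+\log(1/\delta))$. This gives the last term of $\cN(T)$, and it used correctness only for experts with $\Tmix\le T$. The larger of the two lower bounds is at least half of their sum, which completes the proof. \qed

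\subsection{Proof of Theorem~\ref{thm:exact}}

Take $D=2^{13}n^2$ and fix $x$. Let $\mathcal E$ be the event that at least $m/2$ of the $m$ outputs differ from $x$. The base expert has a uniform stationary distribution, so $\Pr_0[\mathcal E]\ge1/2$. With a trap at $x$, the outputs differ from $x$ independently, each with probability at most $n/D$. Hence $\Pr^x[\mathcal E]\le2^m(n/D)^{m/2}$. By Lemma~\ref{lem:trap},
\[
\Pr\nolimits_0[\mathcal E,\ J_x\le m/4]\le(2D)^{m/4}\,2^m(n/D)^{m/2}=(32n^2/D)^{m/4}=4^{-m}\le\tfrac14 .
\]
So $\Pr_0[J_x>m/4]\ge1/4$, which gives $\E_0J_x\ge m/16$ and $\E_0N_x\ge mT/64$. Summing over $x$ proves the theorem. \qed

\end{document}
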